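\documentclass[oneside,reqno,11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathrm W}
\newcommand{\Prob}{\mathcal P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hil}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Mm}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sz}[1]{[\![#1]\!]}
\DeclareMathOperator{\im}{Im}

\begin{document}

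\title[Optimal linearization of Wasserstein spaces]{Linearizing Wasserstein spaces: an almost Lipschitz retraction for $p=2$ and the optimal exponent for every $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how faithfully the probability measures on a compact convex subset of $\R^d$ can be represented in a linear space. For the $2$-Wasserstein distance we construct an encoder into a Hilbert space, and a decoder defined on the whole Hilbert space, which are both H\"older continuous with every exponent less than $1$. For comparison, the exponent of the encoder given by optimal transport maps is $1/3$. The decoder comes from a Kirszbraun-type theorem for measure-valued maps. For the $p$-Wasserstein distance, we show that the best dimension-independent ratio of H\"older exponents for an embedding into any $L^q$ space, $q<\infty$, is exactly $\min(1,2/p)$. When $p>2$ a polynomial loss is unavoidable, even in the plane and even if the target is $L^p$.
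\end{abstract}

\maketitle

\section{Introduction}

A data set made of point clouds or histograms is a family of probability measures, and optimal transport provides natural distances between its items. Most algorithms of data analysis, however, expect vectors. A standard remedy is to send each measure to a Hilbert space, to run a linear algorithm there, and to convert the output (a mean, a centroid, a point of a principal subspace) back into a measure. The output need not be the image of a measure, so the second conversion should be defined on the whole Hilbert space. This article determines, on the H\"older scale, how much of the quadratic Wasserstein geometry can survive these two conversions. It also shows that the quadratic cost is a threshold for the first one.

\subsection{Wasserstein distances and linearizations}
Let $\Y\subset\R^d$ be compact and convex, and let $\Prob(\Y)$ be the set of probability measures on $\Y$. For $1\le p<\infty$, $\W_p(\mu,\nu)^p$ is the minimum of $\int|\xi-\eta|^p\dd\gamma(\xi,\eta)$ over the couplings $\gamma$ of $\mu$ and $\nu$.

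\begin{definition}[Linearization]
A \emph{linearization} of $\Prob(\Y)$ consists of a Hilbert space $\Hil$, an \emph{encoder} $E:\Prob(\Y)\to\Hil$ and a \emph{decoder} $D:\Hil\to\Prob(\Y)$ such that $D\circ E=\mathrm{id}$.
\end{definition}

The basic example is the Monge embedding \cite{Wang,MDC}. One fixes the uniform measure $\rho$ on a convex body and encodes $\mu$ by the optimal transport map $T_\mu\in L^2(\rho;\R^d)$. The decoder projects the values of a map on $\Y$ and pushes $\rho$ forward; it is $1$-Lipschitz. M\'erigot, Delalande and Chazal \cite{MDC} proved that
\begin{equation}\label{eq:monge}
\W_2(\mu,\nu)\le\|T_\mu-T_\nu\|_{L^2(\rho)}\le C\,\W_2(\mu,\nu)^\alpha
\end{equation}
with the dimension-independent exponent $\alpha=2/15$, and they used the decoder to compute barycenters and cluster centers. The exponent was raised to $1/6$ in \cite{DM} and to $1/3$ in \cite{OAI}, where $1/3$ is also shown to be optimal; see \cite{LMa} for another proof of the estimate. Further progress therefore requires a different linearization.

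\subsection{Contributions}
Our first result is that the loss in the exponent can be made arbitrarily small, for the encoder and the decoder at once. We write
\[
\Lambda(t)=\exp\Big(C\sqrt{(2+|\log t|)\log(2+|\log t|)}\Big),
\]
which grows more slowly than any power of $1/t$ as $t\to0$.

\begin{mainthm}\label{th:A}
There is a linearization $(E,D)$ of $\Prob(\Y)$ such that, for all $\mu\neq\nu$ and $h\neq h'$,
\begin{gather*}
\W_2(\mu,\nu)\le\|E(\mu)-E(\nu)\|\le \W_2(\mu,\nu)\,\Lambda(\W_2(\mu,\nu)),\\
\W_2(D(h),D(h'))\le C\|h-h'\|\log\big(e+\|h-h'\|^{-1}\big).
\end{gather*}
The constants depend only on $d$ and on the diameter of $\Y$. In particular, $E$ and $D$ are $\alpha$-H\"older for every $\alpha<1$.
\end{mainthm}

The decoder is obtained from a general extension theorem (Theorem~\ref{th:ext}): \emph{every Lipschitz map from a subset of a Hilbert space to $(\Prob(\Y),\W_2)$ has a log-Lipschitz extension to the whole space.}

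Our second result concerns all exponents $p$ and all Lebesgue targets. For $1\le p,q<\infty$, let $\theta(p,q,d)$ be the supremum of the ratios $\alpha/\beta$, with $\alpha,\beta>0$, for which some map $F:\Prob([0,1]^d)\to L^q([0,1])$ satisfies
\begin{equation}\label{eq:biholder}
C^{-1}\W_p(\mu,\nu)^\beta\le\|F(\mu)-F(\nu)\|\le C\,\W_p(\mu,\nu)^\alpha .
\end{equation}

\begin{mainthm}\label{th:B}
If $1\le p\le2$, then $\theta(p,q,d)=1$. If $p>2$ and $d\ge2$, then
\[
\frac2p\le\theta(p,q,d)\le\frac{\gamma+1/p}{\gamma+1/2}<1,\qquad\text{where }\gamma=\frac{p}{(p-1)(d-1)}.
\]
In particular, the optimal dimension-independent ratio is $\inf_d\theta(p,q,d)=\min(1,2/p)$.
\end{mainthm}

With a Hilbert target and $\beta=1$, as in \eqref{eq:monge}, the optimal dimension-independent exponent for $\W_p$ is $\min(p/2,2/p)$; see Corollary~\ref{cor:normal}.

\begin{remark}[Geometric interpretation]
Theorem~\ref{th:A} says that the $2$-Wasserstein space over $\Y$ is, up to subpolynomial factors, a Lipschitz retract of a Hilbert space. Some loss is necessary: for $d\ge3$ and $\Y$ with nonempty interior, there is no bi-Lipschitz embedding \cite{ANN}. The space $(\Prob(\Y),\W_p)$ is often regarded as a nonlinear version of $L^p$ \cite[Remark 11]{ANN}. Theorem~\ref{th:B} shows that this analogy fails at a polynomial rate when $p>2$: in high dimension, $L^p$ is no better a target than $L^2$.
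\end{remark}

\begin{remark}[Computation]
Unlike the Monge embedding, the maps $E$ and $D$ are obtained through duality and compactness arguments. We do not claim that they can be evaluated efficiently.
\end{remark}

\subsection{Related work in metric geometry and learning}
The multiscale embeddings of $\W_1$ due to Charikar \cite{Cha} and to Indyk and Thaper \cite{IT} settle the case $p=1$. Since $\W_1\le\W_p\le C\W_1^{1/p}$, they also give $\theta\ge1/p$, which is the best bound for general $d$ that we know of in the literature. Embeddings by transport maps and by slicing are studied under moment assumptions in \cite{LMe}. The exponents of sliced distances degenerate with the dimension \cite{NWS,Zig}. For clouds with a fixed number $N$ of points, Almgren constructed a bi-Lipschitz embedding and a Lipschitz retraction, with constants depending on $N$ \cite{DLS}. Sorting-based embeddings with distortion of order $N^2$ are given in \cite{Dym}.

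Our proofs borrow several ideas. We use the dual description of Euclidean distortion from \cite{LLR}, and Ball's dual approach to Lipschitz extension \cite{Ball,MN}. Proposition~\ref{prop:flat} combines random trees with a minimax argument, as in R\"acke's work on oblivious routing \cite{Rac}. The vectors of \S\ref{sec:phases} are the coherent states of the Heisenberg group, whose Hilbertian geometry was exploited in \cite{LN}. A recursion with few levels and a logarithmic loss per level appears in \cite{OR}, and flat tori serve as obstructions to embeddings in \cite{KN}.

\section{Known results and smooth dual potentials}

\subsection{Assumptions and notations}
We write $r=p/(p-1)$. The notation $X\lesssim X'$ means $X\le CX'$, where $C$ depends only on $d$ and $p$ (and, in Section~\ref{sec:lower}, on $q$ and on the data in \eqref{eq:biholder}). After a similarity, we may assume in Sections~\ref{sec:enc} and~\ref{sec:dec} that $\Y\subset[0,1]^d$ has diameter at most $1$. For $1<p\le2$ and $f\in C^1(\R^d)$, $[f]$ is the $(p-1)$-H\"older seminorm of $\nabla f$, and $\|f\|=|\nabla f(0)|+[f]$. For a function $h$ and a pair $(x,y)$ we put $\Delta h=h(y)-h(x)$.

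\subsection{Classical tools}
Besides Kirszbraun's theorem and Sion's minimax theorem, we use the following facts.
\begin{itemize}
\item[(S)] (Schoenberg \cite{Sch}.) For $p\le2$, the distance $(\mathbb E|X-X'|^p)^{1/2}$ between random vectors is Hilbertian. If $\delta$ is a Hilbertian distance, so are $\delta^s$ for $0<s\le1$, and $\lambda(1-e^{-\delta^2/\lambda^2})^{1/2}$, which is comparable to $\min(\delta,\lambda)$.
\item[(W)] (Whitney \cite[Ch.~VI, Theorem 4]{Ste}.) Let $1<p\le2$, and let $(x_i)$ be finitely many distinct points. There is a linear map sending data $(w_i,v_i)\in\R\times\R^d$ to a function $f$ with $f(x_i)=w_i$ and $\nabla f(x_i)=v_i$. It satisfies $\|f\|\lesssim\lambda$ whenever $|w_i|,|v_i|\le\lambda$, $|v_i-v_j|\le\lambda|x_i-x_j|^{p-1}$ and $|w_j-w_i-v_i\cdot(x_j-x_i)|\le\lambda|x_i-x_j|^p$.
\item[(T)] (\cite{FRT,Gup}.) For every metric $\delta$ on $k$ points there is a random tree on these points, each edge $ij$ having length $\delta(i,j)$, whose expected path metric is at most $C\log(k+1)\,\delta$.
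\end{itemize}

\subsection{Smooth dual potentials}
The following is a form of Ilmanen's insertion lemma; compare \cite{Kry}.

\begin{lemma}\label{lem:pot}
Let $1<p\le2$ and $\mu,\nu\in\Prob([0,1]^d)$. There is $f$ with $\|f\|\lesssim1$ such that
\[
\int f\dd(\nu-\mu)\ge\W_p(\mu,\nu)^p,\qquad\int|\nabla f|^r\dd(\mu+\nu)\lesssim\W_p(\mu,\nu)^p .
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be an optimal coupling. Let $\phi,\psi$ be continuous functions on the cube with $\psi(\eta)-\phi(\xi)\le|\xi-\eta|^p$, and equality $\gamma$-almost everywhere. With $h(v)=2^{p-1}|v|^p$, set
\[
f^+(z)=\min_\xi\ \phi(\xi)+h(z-\xi),\qquad f^-(z)=\max_\eta\ \psi(\eta)-h(\eta-z).
\]
Then $f^-\le f^+$. Write $\delta_vg=g(\cdot+v)+g(\cdot-v)-2g$. Since $\delta_vh\le4|v|^p$, we have $\delta_vf^+\le4|v|^p$ and $\delta_vf^-\ge-4|v|^p$. Let $f$ be the supremum of all $g\le f^+$ such that $\delta_vg\ge-4|v|^p$ for every $v$. Then $f\ge f^-$, and $f$ belongs to this class. So does $\frac12(f(\cdot+v)+f(\cdot-v))-2|v|^p$, which is therefore at most $f$. Hence $|\delta_vf|\le4|v|^p$. As $f$ is locally bounded, the characterization of H\"older classes by second differences gives $f\in C^1$ and $[f]\lesssim1$.

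On the cube we have $\psi\le f\le\phi$, which gives the first inequality. For $\gamma$-almost every $(\xi,\eta)$, the function $f$ touches $\phi(\xi)+h(\cdot-\xi)$ from below at $z=(\xi+\eta)/2$. Thus $|\nabla f(z)|=p|\xi-\eta|^{p-1}$, and $|\nabla f(\xi)|+|\nabla f(\eta)|\lesssim|\xi-\eta|^{p-1}$. This gives the second inequality and the bound on $\nabla f(0)$.
\end{proof}

\section{Construction of the encoder for $1<p\le2$}\label{sec:enc}

In this section $1<p\le2$, so that $r\ge2$. We show that the transport cost $\W_p^p$ is, up to a subpolynomial factor, the square of a Hilbertian distance.

\begin{theorem}[Embedding of measures]\label{th:enc}
There is a map $E:\Prob(\Y)\to\ell_2$ such that
\[
w\le\|E(\mu)-E(\nu)\|\le w\,\Lambda(w),\qquad\text{where }w=\W_p(\mu,\nu)^{p/2}>0.
\]
\end{theorem}

We deduce this from a statement on point clouds. Let $N=2^J$, let $\mathcal G=[0,1]^d\cap N^{-1}\mathbb Z^d$, let $\X=\mathcal G^N$, and let $\Omega$ be the quotient of $\X$ by relabelings. For $x,y\in\X$ put $c(x,y)=\sum_i|x_i-y_i|^p$, and let $\bar c(x,y)$ be its minimum over the relabelings of $y$. Thus $\bar c/N$ is the cost $\W_p^p$ between the empirical measures.

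\begin{theorem}[Embedding of point clouds]\label{th:clouds}
There is $F:\Omega\to\ell_2$ with $\|\Delta F\|^2\le\bar c\le\Lambda_N\|\Delta F\|^2$, where $\Lambda_N=\exp(C\sqrt{J\log(J+1)})$.
\end{theorem}

\begin{remark}[Outline]
By Lemma~\ref{lem:pot}, the cost $\bar c(x,y)$ is detected by smooth test functions whose gradient is small on the cloud $x$. For each $x$ we build a linear operator that produces such functions (\S\ref{sec:flat}). We make it depend slowly on $x$ by averaging (\S\ref{sec:avg}). Integrals of test functions that depend on $x$ are not increments of a function of $x$, but they can be stored in the phases of unit vectors (\S\ref{sec:phases}). Finally we iterate, flattening the test functions by a factor $K$ at each level. Losses polynomial in $K$ are paid only once, and only logarithmic losses accumulate (\S\ref{sec:rec}).
\end{remark}

\subsection{From point clouds to the general case}

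\begin{proof}[Proof of Theorem~\ref{th:enc}]
The map $F/\sqrt N$ is $1$-Lipschitz for $w$ on a finite set of measures $\mu_i$. We extend it to one more measure $\mu$, in the spirit of \cite{LS}. Gluing optimal couplings gives random vectors $X\sim\mu$ and $X_i\sim\mu_i$ with $\mathbb E|X-X_i|^p=w(\mu,\mu_i)^2$. Since $\mathbb E|X_i-X_j|^p\ge w(\mu_i,\mu_j)^2$, (S) and Kirszbraun's theorem provide a value at $\mu$. Repeating this along a dense sequence gives a $1$-Lipschitz extension $F_N$ to $\Prob([0,1]^d)$.

Round the positions of a measure to a dyadic grid of mesh about $N^{-1/(d+2)}$, and then its masses to multiples of $1/N$. This produces an element of $\Omega$ at $\W_p$-distance $\lesssim N^{-1/(d+2)}$. Hence $w\le\Lambda_N^{1/2}(\|\Delta F_N\|+CN^{-1/(2d+4)})$. For $k\ge1$, take $N=2^{C'k}$ with $C'$ a large integer. We get $\|\Delta F_N\|\ge w/L_k$ whenever $w\ge2^{-k}$, where $L_k=\exp(C\sqrt{k\log(k+1)})$. By (S) there is a Hilbert-valued map $E_k$, vanishing at a fixed measure, with $\|\Delta E_k\|$ comparable to $\min(\|\Delta F_N\|,2^{-k})$. Put $E=\bigoplus_kL_kE_k$. If $2^{-k}\le w\le2^{1-k}$, the $k$-th term gives $\|\Delta E\|\gtrsim w$, while
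\[
\|\Delta E\|^2\lesssim\sum_jL_j^2\min(w,2^{-j})^2\lesssim kL_k^2w^2 .
\]
A multiple of $E$ has the required properties.
\end{proof}

It remains to prove Theorem~\ref{th:clouds}, and we may assume that $N$ is large. \emph{The letter $A$ denotes a quantity of the form $CJ^C$. It may increase from line to line, with $C$ depending only on $d$ and $p$.}

\subsection{Flattening of test functions}\label{sec:flat}
We first give coordinates to the test functions. The proof of the next lemma is in the appendix.

\begin{lemma}\label{lem:frame}
There are $n\lesssim N^d$ smooth functions $e_k$ such that $f_u=\sum_ku_ke_k$ satisfies $\|f_u\|\le A|u|_\infty$. There is also a linear map $f\mapsto\hat f\in\R^n$, with $|\hat f|_\infty\lesssim\|f\|$, such that $f_{\hat f}$ and $f-f(0)$ have the same values and gradients on $\mathcal G$.
\end{lemma}

For a matrix $B$ with rows $B_k$, put
\[
\sz B=\sum_k|B_k|_1^r,\qquad\|B\|=\max_k|B_k|_1 .
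\]
Then $\sz{\cdot}^{1/r}$ is a norm, $\|\cdot\|$ is the operator norm on $\ell_\infty$, and $\sz{BP}\le\|P\|^r\sz B$. We write $B\preceq B'$ if $\sz{BU}\le\sz{B'U}$ for every matrix $U$, and $(B;B')$ for $B$ stacked on top of $B'$. For $\kappa\in\R_+^n$, $\kappa^{1/r}$ is the diagonal matrix with entries $\kappa_k^{1/r}$.

For $x\in\X$, define the vector $M(x)\in\R^n$ and the $dN\times n$ matrix $G(x)$ by
\[
M(x)\cdot u=\sum_if_u(x_i),\qquad G(x)u=(\nabla f_u(x_i))_{i\le N}.
\]
Lemma~\ref{lem:frame} gives
\begin{equation}\label{eq:G}
\|G(x)\|\le A,\qquad\sz{\Delta G}\le A\,c(x,y),\qquad|\Delta M-G(x)^T(y-x)|_1\le A\,c(x,y).
\end{equation}

\begin{proposition}[Flattening]\label{prop:flat}
Let $x\in\X$, $G=G(x)$ and $\kappa\in(0,\infty)^n$. There is an $n\times dN$ matrix $Z$ such that $P=I-ZG$ satisfies
\begin{equation}\label{eq:flat1}
\|P\|\le A,\qquad\sz{GP}\le A|\kappa|_1,
\end{equation}
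and such that $\sz{(G;\kappa^{1/r})ZW}\le A\sz W$ for every matrix $W$ with $dN$ rows.
\end{proposition}

\begin{proof}
\emph{Step 1.} We show that for every $\rho\in(0,\infty)^N$ there is a matrix $Z$ such that:
\begin{itemize}
\item[(i)] if $v\in(\R^d)^N$ and $|v_i|\le\rho_i$ for all $i$, then $|Zv|_\infty\le A$ and $|(GZv)_i|\le A\rho_i$;
\item[(ii)] if $|u|_\infty\le1$, then $|ZGu|_\infty\le A$ and $|(Gu-GZGu)_i|\le A\rho_i$.
\end{itemize}
If $\min\rho_i>1$, take $Z=0$. Otherwise let $s_i=\rho_i^{1/(p-1)}$. Scan the indices by increasing $s_i$, and keep $i$ unless a previously kept $j$ has $|x_i-x_j|\le s_i$. Distinct kept indices satisfy $|x_i-x_j|>\max(s_i,s_j)$. For every $i$ there is a kept $j$ with $|x_i-x_j|\le s_i$ and $s_j\le s_i$.

On the complete graph of kept indices, give the edge $ij$ the length $|x_i-x_j|^p$, and apply (T) to the shortest path metric. Given $v$, put $h_{ij}=\frac12(v_i+v_j)\cdot(x_j-x_i)$. Replace each edge of the tree by a shortest path, sum $h$ along the resulting walk from the first kept index to $i$, and let $w_i$ be the expectation of this sum. Let $\tilde f$ be the extension (W) of the data $(w_i,v_i)$ at the kept points, and let $Zv$ be its vector of coordinates from Lemma~\ref{lem:frame}. All these operations are linear in $v$.

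Take $f=0$ in case (i). In case (ii), take $f=f_u$ and $v=Gu$. In both cases $\|f\|\le A$ and $|v_i-\nabla f(x_i)|\le\rho_i$. By the separation of the kept points, $|v_i-v_j|\le A|x_i-x_j|^{p-1}$ and $|h_{ij}-f(x_j)+f(x_i)|\le A|x_i-x_j|^p$. By (T),
\[
|w_j-w_i-f(x_j)+f(x_i)|\le A|x_i-x_j|^p .
\]
At the first kept index, $w_i=0$ and $|v_i|\le A$. The hypotheses of (W) thus hold with $\lambda=A$, and $\|\tilde f\|\le A$. Comparing each $x_i$ with its kept neighbor gives $|\nabla\tilde f(x_i)-\nabla f(x_i)|\le A\rho_i$. This proves (i) and (ii).

\emph{Step 2.} Let $\Xi=(G;\kappa^{1/r})Z$. For probability vectors $\alpha$ on the rows and $\beta$ on the columns of $\Xi$, put
\[
\Phi(Z;\alpha,\beta)=\sum_{k,l}\alpha_k^{1/p}\,|\Xi_{kl}|\,\beta_l^{1/r}.
\]
This function is convex in $Z$ and concave in $(\alpha,\beta)$. Given $\beta$, let $\beta^{(i)}$ be the mass of the $d$ columns attached to $x_i$, and apply Step 1 with $\rho_i^r=|\kappa|_1(\beta^{(i)}+1/N)$. Then $\sum\rho_i^r=2|\kappa|_1$, so (ii) gives \eqref{eq:flat1}. By (i), the sum $|\kappa|_1^{1/r}\sum_l|\Xi_{kl}|\beta_l^{1/r}$ is at most $A\rho_i$ on a row of $G$ attached to $x_i$, and at most $A\kappa_k^{1/r}$ on the $k$-th row of $\kappa^{1/r}$. H\"older's inequality gives $\Phi\le A$.

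The matrices $Z$ satisfying \eqref{eq:flat1} form a convex set. By the minimax theorem, one of them has $\Phi\le A$ for all $(\alpha,\beta)$. This means that the matrix $(|\Xi_{kl}|)$ has norm at most $A$ on $\ell_r$. Apply it to the vector $(|W_l|_1)_l$.
\end{proof}

\subsection{Duality and averaging}\label{sec:avg}
Squared Hilbertian distances on $\Omega$ form a closed convex cone. By separation, as in \cite{LLR}, Theorem~\ref{th:clouds} reduces to the following claim. \emph{Let $a,b$ be symmetric nonnegative weights on the pairs of distinct points of $\Omega$, such that $\sum b\,\bar c=1$ and}
\begin{equation}\label{eq:H}
\sum a\,|\Delta h|^2\le\En(h):=\sum b\,|\Delta h|^2\qquad\textit{for every Hilbert-valued $h$ on $\Omega$.}
\end{equation}
\emph{Then $\sum a\,\bar c\le\Lambda_N$.}

We fix such weights. Taking orthonormal values for $h$ shows that $\sum a\le\sum b\le N^p$. We lift $a$ and $b$ to $\X\times\X$, by spreading the weight of a pair of clouds uniformly over its labelings with $c=\bar c$. Functions on $\Omega$ are identified with relabeling-invariant functions on $\X$. Put $\pi(x)=\sum_y(a+b)(x,y)$, discard the points where $\pi=0$, and define
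\[
Lh(x)=\frac1{\pi(x)}\sum_yb(x,y)(h(x)-h(y)),\qquad R_t=(1+tL)^{-1}.
\]
The operator $R_t$ is a Markov kernel that commutes with relabelings, and $\pi_t(x,y)=\pi(x)R_t(x,y)$ is symmetric. Since $1-R_t\le tL$ on $L^2(\pi)$, every Hilbert-valued $h$ on $\X$ satisfies
\begin{equation}\label{eq:mtype}
\sum\pi_t\,|\Delta h|^2\le t\,\En(h).
\end{equation}

Let $\Theta=2^{J^2}$, so that $\log\Theta\le A$. All the matrices below have at most $\Theta$ rows and satisfy $\|B\|\le\Theta$; we check this in \S\ref{sec:rec}. Let $\mathcal T$ be the set of powers of $2$ between $1$ and $t_*=\Theta^{\lceil r\rceil+5}$. For a matrix-valued function $B$ on $\X$, define its \emph{size}, \emph{speed} and \emph{weak speed} by
\[
S(B)=\sum_x\pi(x)\sz{B(x)},\quad V(B)=\sum_{t\in\mathcal T}\frac1t\sum\pi_t\sz{\Delta B},\quad V'(B)=\sum_{t\in\mathcal T}\frac1tS((1-R_t)B).
\]
These quantities are additive over rows. By Jensen's inequality, $S(R_tB)\le S(B)$ and $V'\le V$. By (S), \eqref{eq:mtype} and \eqref{eq:G}, and because $|\Delta\kappa_k^{1/r}|^r\le|\Delta\sqrt{\kappa_k}|^2$,
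\begin{equation}\label{eq:speeds}
V(G)\le A,\qquad V(\kappa^{1/r})\le A\,\En(\sqrt\kappa)\quad\text{for }\kappa:\X\to\R^n_+ .
\end{equation}
Square roots of vectors are taken coordinatewise.

\begin{lemma}[Square roots]\label{lem:sqrt}
Let $\beta:\X\to\R^n$ be a row with $|\beta|_1\le\bar\sigma$, where $1\le\bar\sigma\le\Theta$. Then $\beta=\sum_\iota\pm g_\iota$, with at most $A$ terms, for some functions $g_\iota:\X\to\R^n_+$ and numbers $0<\sigma_\iota\le4\bar\sigma$ such that $|g_\iota|_1\le\sigma_\iota$ and
\[
\sum_\iota\sigma_\iota^{r-1}\int|g_\iota|_1\dd\pi\le A(S(\beta)+\Theta^{-4}),\qquad\sum_\iota\sigma_\iota^{r-1}\En(\sqrt{g_\iota})\le A(V'(\beta)+\Theta^{-4}).
\]
The construction commutes with relabelings.
\end{lemma}

\begin{proof}
Since $R_t-R_{2t}=R_{2t}(1-R_t)$,
\[
\beta=(1-R_1)\beta+\sum_{t\in\mathcal T,\ t<t_*}R_{2t}(1-R_t)\beta+R_{t_*}\beta .
\]
Each term has the form $R_sf$, where $s=0$ or $s\ge1$, $|f|_1\le2\bar\sigma$, $S(f)\lesssim S(\beta)$ and $S(f)\le\max(s,1)(V'(\beta)+\Theta^{-4})$. For the last term, we used $S(\beta)\le\Theta^{r+1}$. Split $f$ into its positive and negative parts. Split it further according to the least power of two $\sigma\ge\max(|f(x)|_1,\Theta^{-5})$. Each piece $f_\iota\ge0$ satisfies $|f_\iota|_1\le\sigma_\iota$ and $\sigma_\iota^{r-1}\int|f_\iota|_1\dd\pi\lesssim S(f)+\Theta^{-4}$. Put $g_\iota=R_sf_\iota$. The first estimate follows.

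If $s=0$, then $\En(\sqrt{g_\iota})\le2\int|f_\iota|_1\dd\pi$. If $s\ge1$, let $f,g$ denote one coordinate of $f_\iota,g_\iota$, and let $\delta=1/t_*$. Test the equation $sLg=f-g$ against $\chi=\log(1+g/\delta)\in[0,A]$. This gives $s\sum b\,\Delta g\,\Delta\chi\le A\int f\dd\pi$. Moreover,
\[
\Delta g\,\Delta\chi\ge4|\Delta\sqrt{g+\delta}|^2\ge2|\Delta\sqrt g|^2-4\delta .
\]
Hence $\En(\sqrt{g_\iota})\le As^{-1}\int|f_\iota|_1\dd\pi+2nN^p\delta$, and the second estimate follows.
\end{proof}

We call $B$ \emph{equivariant} if each relabeling of $x$ acts on $B(x)$ by a fixed permutation of the rows. The matrix $G$ is equivariant.

\begin{corollary}[Weights]\label{cor:weights}
Let $B$ have $n$ columns. Then $V(B)\le A(V'(B)+1)$. If $B$ is equivariant, there is $\kappa:\Omega\to[\Theta^{-1},\infty)^n$, called the \emph{weight} of $B$, such that $B(x)\preceq\kappa(x)^{1/r}$ for every $x$, and
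\[
\int|\kappa|_1\dd\pi\le A(S(B)+1),\qquad\En(\sqrt\kappa)\le A(V'(B)+1).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:sqrt} to each row. A piece $g$ with $|g|_1\le\sigma$ satisfies $|\Delta g|_1\le\min(2\sigma,2\sqrt\sigma\,|\Delta\sqrt g|)$, so $|\Delta g|_1^r\lesssim\sigma^{r-1}|\Delta\sqrt g|^2$. With \eqref{eq:mtype}, this gives the first claim.

By H\"older's inequality, $|gU|_1^r\le\sigma^{r-1}\sum_kg_k|U_k|_1^r$ for every matrix $U$. We may therefore take $\kappa=\Theta^{-1}+A\sum\sigma^{r-1}g$, where the sum runs over all pieces of all rows. This function is invariant. The two estimates follow from the lemma, since $g\mapsto\En(\sqrt g)$ is subadditive.
\end{proof}

The next lemma prevents the polynomial losses from accumulating. The speed of the error made by averaging is bounded independently of the averaging time.

\begin{lemma}[Commutator]\label{lem:comm}
For $x\in\X$, let $\Mm(x)$ be a linear map between spaces of matrices, with $\sz{\Mm(x)B}\le\lambda\sz B$ for all $B$. Let $\tau\in\mathcal T$, let $B$ be a matrix-valued function, and put $H=(R_\tau\Mm)B-R_\tau(\Mm B)$. Then
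\[
S(H)\le\lambda\tau V(B),\quad V'(H)\le A\lambda V(B),\quad V'((R_\tau\Mm)B)\le A\big(\lambda V(B)+S(\Mm B)/\tau\big).
\]
\end{lemma}

\begin{proof}
Let $\mathbf B$ be the operator $\Mm\mapsto\Mm B$, and let $H_t=\mathbf BR_t-R_t\mathbf B$, so that $H=H_\tau\Mm$. We have
\[
(H_t\Mm)(x)=\sum_zR_t(x,z)\Mm(z)(B(x)-B(z)),
\]
and therefore $S(H_t\Mm)\le\lambda tV(B)$ for $t\in\mathcal T$. This gives the first estimate. It also gives $S((1-R_t)H)\lesssim\lambda tV(B)$ when $t\ge\tau$. For $t<\tau$ we use $H_t=tR_t(L\mathbf B-\mathbf BL)R_t$ and $1-R_t=tLR_t$, which yield
\[
(1-R_t)H_\tau\Mm=(1-R_\tau)H_t\Mm',\qquad\Mm'=(1+tL)R_\tau\Mm=\tfrac t\tau\Mm+(1-\tfrac t\tau)R_\tau\Mm .
\]
The values of $\Mm'$ are averages of those of $\Mm$, so again $S((1-R_t)H)\lesssim\lambda tV(B)$. Summing over $t$ gives the second estimate. Finally, $(1-R_t)R_\tau=\frac t\tau R_t(1-R_\tau)$, so $S((1-R_t)R_\tau(\Mm B))\lesssim\min(1,t/\tau)^rS(\Mm B)$. This gives the third estimate.
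\end{proof}

\subsection{Storing two-point functions in phases}\label{sec:phases}
For $\zeta:\Omega\times\Omega\to\R$, define
\[
\Nn(\zeta)=\inf_{z,\psi}\ \En(\psi)+\sum(a+b)\,\big|\zeta(x,y)-\Delta z-\im\langle\psi(x),\psi(y)\rangle\big|,
\]
where $z:\Omega\to\R$ and $\psi$ maps $\Omega$ to a complex Hilbert space. Direct sums, dilations and complex conjugation show that $\Nn$ is a seminorm. Put
\[
\ell(\zeta,\kappa)=\min(|\zeta|,\,|\zeta|^p\kappa^{1-p}).
\]
For $|\zeta|\le\Theta$ and a scalar function $\kappa:\Omega\to[\Theta^{-1},\Theta]$, let
\[
\Cc(\zeta,\kappa)=\Nn(\zeta)+\En(\sqrt\kappa)+\sum b\,\ell(\zeta,\kappa)+\Theta^{-2}.
\]
Here and below, a function of one variable which appears next to $\zeta(x,y)$ is evaluated at $x$.

\begin{proposition}\label{prop:phase}
With this notation:
\begin{itemize}
\item[(i)] $\sum a\,\ell(\zeta,\kappa)\le A\,\Cc(\zeta,\kappa)$.
\item[(ii)] If $\beta:\Omega\to\R^n$ is a row with $|\beta|_1\le\bar\sigma$, where $1\le\bar\sigma\le\Theta$, then
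\[
\sum_k\Nn(\beta_k\zeta)\le A\big(\bar\sigma\,\Cc(\zeta,\kappa)+V(\kappa^{1/r}\beta)\big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Choose $z,\psi$ almost optimal for $\Nn(\zeta)$. Put $\zeta^0=\Delta z+\im\langle\psi(x),\psi(y)\rangle$ and $\epsilon=|\zeta-\zeta^0|+\frac12|\Delta\psi|^2$. By \eqref{eq:H}, $\sum(a+b)\epsilon\lesssim\Cc(\zeta,\kappa)$. For $s>0$, the kernel $\exp(\langle\psi(x),\psi(y)\rangle/s)$ is positive semidefinite. Hence there are unit vectors $\Phi_s(x)$ with
\[
\langle\Phi_s(x),\Phi_s(y)\rangle=\exp\big((i\zeta^0-\tfrac12|\Delta\psi|^2)/s\big).
\]
This number differs from $e^{i\zeta/s}$ by at most $\epsilon/s$. Thus
\begin{equation}\label{eq:phase}
\big|s|\Delta\Phi_s|^2-2s(1-\cos\tfrac\zeta s)\big|\le2\epsilon,\qquad\big|s\im\langle\Phi_s(x),\Phi_s(y)\rangle-s\sin\tfrac\zeta s\big|\le\epsilon .
\end{equation}

(i) Let $w_s=s\min(1,(s/\kappa)^{p-1})$, $h_s=\sqrt{w_s}\,\Phi_s$ and $q_s=w_s(x)(1-\cos(\zeta/s))$. The function $\sqrt{w_s}$ is a $1$-Lipschitz function of $\sqrt\kappa$. So \eqref{eq:phase} gives
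\[
|\Delta h_s|^2\lesssim q_s+\epsilon+|\Delta\sqrt\kappa|^2,\qquad q_s\lesssim|\Delta h_s|^2+\epsilon+|\Delta\sqrt\kappa|^2 .
\]
We always have $q_s\lesssim\ell(\zeta,\kappa)$. Applying \eqref{eq:H} to $h_s$ and to $\sqrt\kappa$, we get $\sum a\,q_s\lesssim\Cc(\zeta,\kappa)$. Conversely, $\ell(\zeta,\kappa)\lesssim q_s$ if $|\zeta|\le s\le2|\zeta|$. Sum over the powers of two $s\in[\Theta^{-3},\Theta]$. The pairs with $|\zeta|<\Theta^{-3}$ contribute at most $\Theta^{-2}$.

(ii) By homogeneity we may assume $\bar\sigma=1$. Fix Lipschitz functions $\chi,\tilde\chi$ with values in $[0,1]$, supported in $[\frac12,2]$ and $[\frac14,4]$ respectively, such that $\tilde\chi=1$ on $[\frac12,2]$ and $\sum_{\lambda\in2^{\mathbb Z}}\chi(\cdot/\lambda)=1$ on $(0,\infty)$. Then $\beta$ is the sum of at most $A$ nonzero rows $\beta^\lambda=\chi(\kappa/\lambda)\beta$, with $\lambda\le2\Theta$.

The row $\lambda^{1/r}\beta^\lambda$ is the product of $\kappa^{1/r}\beta$ and the bounded function $\omega=(\lambda/\kappa)^{1/r}\chi(\kappa/\lambda)$, which satisfies $|\Delta\omega|\min(\kappa(x),\kappa(y))^{1/r}\lesssim|\Delta\kappa^{1/r}|$. Hence $\lambda^{1/r}|\Delta\beta^\lambda|_1\lesssim|\Delta(\kappa^{1/r}\beta)|_1+|\Delta\kappa^{1/r}|$. By \eqref{eq:speeds} and Lemma~\ref{lem:sqrt}, $\beta^\lambda$ is a signed sum of at most $A$ functions $g:\Omega\to\R_+^n$, each with $|g|_1\le\sigma\le4$ and
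\begin{equation}\label{eq:piece}
\lambda\sigma^{r-1}\En(\sqrt g)\le A\big(V(\kappa^{1/r}\beta)+\Cc(\zeta,\kappa)\big).
\end{equation}
Multiplying this sum by $\tilde\chi(\kappa/\lambda)^2$ does not change it. It is thus enough to bound $\sum_k\Nn(h_k^2\zeta)$, where $h=\tilde\chi(\kappa/\lambda)\sqrt g$.

Take $s=\lambda\sigma^{r-1}$ and $\psi_k=\sqrt s\,h_k\Phi_s$. Write $h_k(y)=h_k(x)+\Delta h_k$, and use \eqref{eq:phase} together with $|\im\langle\Phi_s(x),\Phi_s(y)\rangle|\le|\Delta\Phi_s|$. Both $s(1-\cos\frac\zeta s)$ and $|s\sin\frac\zeta s-\zeta|$ are $\lesssim\min(|\zeta|,\zeta^2/s)$, so
\[
\sum_k\Big(|\Delta\psi_k|^2+\big|\im\langle\psi_k(x),\psi_k(y)\rangle-h_k(x)^2\zeta\big|\Big)\lesssim s|\Delta h|^2+|h(x)|^2\big(\min(|\zeta|,\zeta^2/s)+\epsilon\big).
\]
Since $s\sigma\lesssim\lambda$, we have $s|\Delta h|^2\lesssim\lambda\sigma^{r-1}|\Delta\sqrt g|^2+|\Delta\sqrt\kappa|^2$. Next, $|h(x)|^2\le\sigma\le4$, and $h(x)=0$ unless $\kappa(x)$ is comparable to $\lambda$. Moreover $(r-1)(p-1)=1$, so that
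\[
\sigma\min(|\zeta|,\zeta^2/s)\le\sigma|\zeta|^ps^{1-p}=|\zeta|^p\lambda^{1-p}.
\]
The second term on the right is therefore $\lesssim\ell(\zeta,\kappa)+\epsilon$. Sum against $a+b$, and use \eqref{eq:H}, \eqref{eq:piece} and (i).
\end{proof}

\subsection{Proof of Theorem~\ref{th:clouds} (Embedding of point clouds)}\label{sec:rec}
Let $m=\lceil\sqrt{J/\log J}\rceil$ and $K=2^{\lceil3J/m\rceil}$, so that $N^3\le K^m\le N^4$. Put $\tau_j=K^{m-1-j}\in\mathcal T$ for $0\le j<m$.

\emph{Step 1: the operators $P_j$ and their weights.} We construct functions $P_j$ and $\kappa_j$ on $\Omega$, for $0\le j\le m$, such that $B_j=(K^{1/r}G;\kappa_j^{1/r})$ satisfies, at every point,
\begin{equation}\label{eq:R1}
\|P_j\|\le A,\qquad GP_j\preceq\kappa_j^{1/r},\qquad B_j(I-P_{j+1})\preceq A\,B_{j+1}\quad(j<m),
\end{equation}
and such that
\begin{equation}\label{eq:R2}
\Sigma_j:=\int|\kappa_j|_1\dd\pi\le A^{j+1}K^{m+1-j},\qquad v_j:=K+\En(\sqrt{\kappa_j})\le A^{j+1}K .
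\end{equation}
Let $P_0=I$, and let $\kappa_0$ be the weight of $G$. Since $S(G)\le AN^3$ and $V(G)\le A$, \eqref{eq:R2} holds for $j=0$.

Suppose that $\kappa_j$ is given. Apply Proposition~\ref{prop:flat} at each $x$, with $\kappa=\kappa_j(x)/K$. Its conclusions are convex in $Z$. Averaging over relabelings, we may thus assume that relabeling $x$ permutes the columns of $Z(x)$ accordingly. Then $\tilde P_j=I-ZG$ is a function on $\Omega$. With $\Xi=B_jZ$, we have
\begin{equation}\label{eq:static}
\|\tilde P_j\|\le A,\quad\sz{G\tilde P_j}\le\frac AK|\kappa_j|_1,\quad B_j(I-\tilde P_j)=\Xi G,\quad\sz{\Xi W}\le AK\sz W .
\end{equation}
Write $R=R_{\tau_j}$, and define $P_{j+1}=R\tilde P_j$. Then $B_j(I-P_{j+1})=(R\,\Xi)G+H$, where
\[
H=\big(B_j\,R(I-\tilde P_j)-R(B_j(I-\tilde P_j))\big)-\big((R\,\Xi)G-R(\Xi G)\big).
\]
Let $\kappa_{j+1}$ be the weight of the equivariant matrix $(GP_{j+1};H)$. Then \eqref{eq:R1} holds.

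By \eqref{eq:speeds}, $V(B_j)\le Av_j$. Apply Lemma~\ref{lem:comm} to the right multiplications by $I-\tilde P_j$ and $\tilde P_j$, and to the left multiplication by $\Xi$. We obtain
\begin{gather*}
S(H)\le A\tau_jv_j,\qquad V'(H)\le Av_j,\\
S(GP_{j+1})\le A(\tau_j+\Sigma_j/K),\qquad V'(GP_{j+1})\le A\big(1+\Sigma_j/(K\tau_j)\big).
\end{gather*}
By Corollary~\ref{cor:weights}, $\Sigma_{j+1}\le A(\tau_jv_j+\Sigma_j/K)$ and $v_{j+1}\le A(v_j+\Sigma_j/(K\tau_j))$. So $\Sigma_jK^{j-m-1}+v_j/K$ grows by at most a factor $A$ at each step, which proves \eqref{eq:R2}.

By the formula for a weight, the largest entry of $\kappa_{j+1}$ is at most $N^C$ times one plus the largest entry of $\kappa_j$. Consequently all the weights, matrices and two-point functions in this subsection are bounded by $N^{Cm}$. This is at most $\Theta$ for large $N$, as required.

\emph{Step 2: the coefficients.} For $i\le j$ put $Q_{ij}=(I-P_{i+1})\cdots(I-P_j)$, with $Q_{jj}=I$. By induction on $j$ and by \eqref{eq:R1},
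\begin{equation}\label{eq:Q}
I=\sum_{i=0}^jP_iQ_{ij},\qquad\|Q_{ij}\|\le A^{j-i},\qquad\kappa_i^{1/r}Q_{ij}\preceq A^{j-i}B_j .
\end{equation}
Let $i\le j<m$ and $B=\kappa_i^{1/r}Q_{ij}$. By \eqref{eq:Q}, \eqref{eq:static} and \eqref{eq:R2}, $S(B\tilde P_j)\le A^m\Sigma_j\le A^mK^2\tau_j$. Lemma~\ref{lem:comm} and Corollary~\ref{cor:weights} then give $V(BP_{j+1})\le A\,V(B)+A^mK^2$. A bound of the same form follows for $B-BP_{j+1}=\kappa_i^{1/r}Q_{i,j+1}$. Starting from $V(\kappa_i^{1/r})\le Av_i$, we get
\begin{equation}\label{eq:R3}
V(\kappa_i^{1/r}Q_{ij}P_{j+1})\le A^mK^2 .
\end{equation}

\emph{Step 3: the phases.} Define $\zeta_j(x,y)=P_j(x)^T\Delta M\in\R^n$, and $\Gamma_j=\sum_k\Cc(\zeta_{j,k},\kappa_{j,k})$. By \eqref{eq:R1}, $|GP_ju|_r\le|\kappa_j^{1/r}u|_r$ for every vector $u$. The dual inequality reads
\[
\sum_k|(P_j^TG^Tv)_k|^p\,\kappa_{j,k}^{1-p}\le|v|_p^p .
\]
Take $v=y-x$. Since $\ell(\zeta+\zeta',\kappa)\lesssim\ell(\zeta,\kappa)+\ell(\zeta',\kappa)$, \eqref{eq:G} gives $\sum_k\ell(\zeta_{j,k},\kappa_{j,k})\le A\,c(x,y)$. Hence
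\[
\Gamma_j\le\sum_k\Nn(\zeta_{j,k})+A^mK .
\]
For $j=0$ the sum vanishes, because $\zeta_0=\Delta M$. For the other levels, \eqref{eq:Q} gives
\[
\zeta_{j+1,k'}=\sum_{i\le j}\sum_k(Q_{ij}P_{j+1})_{kk'}\,\zeta_{i,k}.
\]
Apply Proposition~\ref{prop:phase}(ii) to $\zeta_{i,k}$, $\kappa_{i,k}$ and the $k$-th row of $Q_{ij}P_{j+1}$. Summing over $i$ and $k$ and using \eqref{eq:R3}, we find
\[
\Gamma_{j+1}\le\sum_{i\le j}A^{j+1-i}\,\Gamma_i+A^mK^2 .
\]
By induction, and with a larger $A$, $\Gamma_j\le A^mK^2$ for all $j\le m$. Put $\Psi(x,y)=\sum_{j,k}\ell(\zeta_{j,k},\kappa_{j,k})$. Proposition~\ref{prop:phase}(i) now yields
\begin{equation}\label{eq:far}
\sum a\,\Psi\le A^mK^2 .
\end{equation}

\emph{Step 4: conclusion.} Fix $x,y$. Lemmas~\ref{lem:pot} and~\ref{lem:frame} give $u\in\R^n$ with $|u|_\infty\lesssim1$, $\sz{G(x)u}\lesssim\bar c$ and $\bar c\le\Delta M\cdot u$. Put $u_j=Q_{jm}(x)u$. By \eqref{eq:Q},
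\[
\bar c\le\sum_j\zeta_j\cdot u_j,\qquad|u_j|_\infty\le A^m,\qquad\sum_{j,k}\kappa_{j,k}|u_{j,k}|^r\le A^m\big(K\bar c+|\kappa_m(x)|_1\big).
\]
Now $|\zeta|\le\ell(\zeta,\kappa)+\ell(\zeta,\kappa)^{1/p}\kappa^{1/r}$. By H\"older's inequality,
\[
\bar c\le A^m\Big(\Psi+\Psi^{1/p}\big(K\bar c+|\kappa_m(x)|_1\big)^{1/r}\Big),
\]
and Young's inequality gives $\bar c\le A^m(K^{p-1}\Psi+|\kappa_m(x)|_1)$. Sum against $a$, whose marginal is at most $\pi$. By \eqref{eq:far} and \eqref{eq:R2},
\[
\sum a\,\bar c\le A^mK^3\le\exp\big(C\sqrt{J\log J}\big).
\]
This proves the claim of \S\ref{sec:avg}, and hence the theorem. \qed

\section{Extension of measure-valued maps and construction of the decoder}\label{sec:dec}

In this section $p=2$.

\begin{theorem}[Log-Lipschitz extension]\label{th:ext}
Let $\mathcal S$ be a nonempty subset of a Hilbert space $\Hil$, and let $z\mapsto\mu_z$ be a $1$-Lipschitz map from $\mathcal S$ to $(\Prob(\Y),\W_2)$. It has an extension $x\mapsto\nu_x$ to $\Hil$, with values in $\Prob(\Y)$, such that
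\[
\W_2(\nu_x,\nu_y)\lesssim\|x-y\|\log\big(e+\|x-y\|^{-1}\big).
\]
\end{theorem}

Theorem~\ref{th:A} follows. Indeed, take $E$ from Theorem~\ref{th:enc}, and let $D$ be the extension of the $1$-Lipschitz map $E^{-1}$.

\subsection{Bridges}
Mixtures of the measures $\mu_z$ are not regular enough for our purpose, since $t\mapsto(1-t)\delta_\xi+t\delta_\eta$ is only $\frac12$-H\"older. We therefore put some mass on the segments along which transport takes place. For a symmetric probability measure $\Gamma$ on $\Y\times\Y$ with marginal $\bar\mu$, let
\[
\nu[\Gamma]=\tfrac12\bar\mu+\tfrac12\int\int_0^1\delta_{(1-s)\xi+s\eta}\dd s\dd\Gamma(\xi,\eta)\ \in\Prob(\Y).
\]

\begin{lemma}\label{lem:bridge}
Let $\Gamma,\Gamma'$ be symmetric and finitely supported, with marginals $\bar\mu,\bar\mu'$. Let $\Pi$ be a coupling of $\bar\mu$ and $\bar\mu'$. Then $\W_2(\nu[\Gamma],\nu[\Gamma'])\lesssim h$, where
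\[
h^2=\sum_{\xi,\eta}|\xi-\eta|^2\Big((\sqrt\Pi-\sqrt\Gamma)^2+(\sqrt\Pi-\sqrt{\Gamma'})^2\Big)(\xi,\eta).
\]
\end{lemma}

\begin{proof}
Let $w$ be the distance to be estimated, and let $f$ be given by Lemma~\ref{lem:pot}. Let $\bar f(\xi,\eta)$ and $g(\xi,\eta)^2$ be the averages of $f$ and $|\nabla f|^2$ on the segment $[\xi,\eta]$. Using the marginals of $\Gamma,\Gamma'$ and $\Pi$, we get
\[
2w^2\le2\int f\dd(\nu[\Gamma']-\nu[\Gamma])=\int\big(\bar f+f(\eta)-2f(\xi)\big)\dd(\Pi-\Gamma)+\int\big(\bar f-f(\eta)\big)\dd(\Gamma'-\Pi).
\]
Both integrands are at most $2|\xi-\eta|\,g$ in absolute value. With $\delta=|\sqrt\Pi-\sqrt\Gamma|$, we have $|\Pi-\Gamma|\le2\delta\sqrt\Gamma+\delta^2$ and $\delta^2\le\Pi+\Gamma$. Also $g\lesssim|\nabla f(\xi)|+|\xi-\eta|$. By the Cauchy--Schwarz inequality, the first integral on the right is
\[
\lesssim h\Big(\int g^2\dd\Gamma\Big)^{1/2}+h\Big(\int|\nabla f|^2\dd\bar\mu\Big)^{1/2}+h^2\lesssim h\Big(\int|\nabla f|^2\dd\nu[\Gamma]\Big)^{1/2}+h^2\lesssim hw+h^2 .
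\]
The second integral is treated in the same way, with $\eta$ in place of $\xi$. Thus $w^2\lesssim hw+h^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ext} (Log-Lipschitz extension)}
Since $\Prob(\Y)^\Hil$ is compact, it is enough to extend from $\mathcal S_0=\mathcal S\cap\mathcal Z\ne\emptyset$ to a finite set $\mathcal Z\subset\Hil$. The extensions form a compact convex set, on which $\W_2(\nu_x,\nu_y)^2$ is convex. Put $\lambda_{xy}=\log(e+\|x-y\|^{-1})$. By the minimax theorem, it suffices to find, for given symmetric weights $b>0$ on the pairs of distinct points of $\mathcal Z$, an extension such that
\begin{equation}\label{eq:goal}
\sum b\,\lambda_{xy}^{-2}\,\W_2(\nu_x,\nu_y)^2\lesssim\mathcal I:=\sum b\,\|x-y\|^2 .
\end{equation}

\emph{Harmonic measure.} Let $\mathcal L\phi(x)=\sum_yb(x,y)\Delta\phi$. A function $g$ on $\mathcal S_0$ has a unique extension annihilated by $\mathcal L$ outside $\mathcal S_0$. It has the form $x\mapsto\sum_z\pi_x(z)g(z)$, where each $\pi_x$ is a probability measure on $\mathcal S_0$. For $z\ne z'$ in $\mathcal S_0$, put $b^*(z,z')=\sum_yb(z',y)\pi_y(z)\ge0$.

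Let $g(z,z')$ vanish on the diagonal, and let $g_z$ be the harmonic extension of $g(z,\cdot)$. Let $\Phi$ be a $C^1$ function with $\Phi(0)=\Phi'(0)=0$, and write $\Phi(v|u)=\Phi(v)-\Phi(u)-\Phi'(u)(v-u)$. Then
\begin{equation}\label{eq:douglas}
\sum_{x,y}b(x,y)\sum_z\pi_x(z)\,\Phi\big(g_z(y)\,|\,g_z(x)\big)=\sum_{z\neq z'}b^*(z,z')\,\Phi(g(z,z')).
\end{equation}
Indeed, $\pi_x(z)\Phi'(g_z(x))\mathcal Lg_z(x)=0$ for all $x$ and $z$. The left side is thus $\sum_{z,x}\pi_x(z)\,\mathcal L(\Phi\circ g_z)(x)$, and the symmetry of $\mathcal L$ gives \eqref{eq:douglas}.

Take $\Phi(t)=t^2$, and let $g$ run through the coordinates of $z'-z$. The left sides add up to the energy of the harmonic extension of the identity. Harmonic extensions minimize the energy, so
\begin{equation}\label{eq:dirichlet}
\sum b^*(z,z')\,\|z-z'\|^2\le\mathcal I .
\end{equation}

\emph{The extension.} Choose optimal couplings $\gamma_{zz'}$ of $\mu_z$ and $\mu_{z'}$, with $\gamma_{z'z}$ the transpose of $\gamma_{zz'}$. Define
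\[
\Gamma_{xy}=\sum_{z,z'}\pi_x(z)\pi_y(z')\gamma_{zz'},\qquad\nu_x=\nu[\Gamma_{xx}].
\]
The measure $\Gamma_{xx}$ is symmetric, and $\Gamma_{xy}$ couples the marginals of $\Gamma_{xx}$ and $\Gamma_{yy}$. As $\gamma_{zz}$ is carried by the diagonal, $\nu_z=\mu_z$ on $\mathcal S_0$.

\emph{The estimate.} Let $0<\varepsilon\le1/e$. Round the points of $\Y$ to an $\varepsilon$-net of $\Y$ with $k\le(3/\varepsilon)^d$ points, and mark the rounded couplings with a superscript $\varepsilon$. Rounding moves $\nu_x$ by at most $\varepsilon$. Call a pair $(\xi,\eta)$ of net points \emph{long} if $|\xi-\eta|>4\varepsilon$. Then $\gamma^\varepsilon_{zz}$ vanishes on long pairs, and
\begin{equation}\label{eq:long}
\sum_{\text{long}}|\xi-\eta|^2\gamma^\varepsilon_{zz'}(\xi,\eta)\le4\W_2(\mu_z,\mu_{z'})^2\le4\|z-z'\|^2 .
\end{equation}
Now take $\Phi''(t)=1/(t+\delta)$, with $\delta=\varepsilon^2/k^2$. On $[0,1]$ we have $\Phi(t)\lesssim t\log(1/\varepsilon)$. The function $\Phi(v|u)$ is a relative entropy: it is jointly convex, and
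\[
\Phi(v|u)\ge(\sqrt{v+\delta}-\sqrt{u+\delta})^2\ge\tfrac12(\sqrt v-\sqrt u)^2-\delta .
\]
Put
\[
e_\varepsilon(x,y)=\sum_{\text{long}}|\xi-\eta|^2\,\Phi\big(\Gamma^\varepsilon_{xy}(\xi,\eta)\,|\,\Gamma^\varepsilon_{xx}(\xi,\eta)\big)\ge0.
\]
In Lemma~\ref{lem:bridge}, the pairs that are not long contribute $\lesssim\varepsilon^2$. Hence
\[
\W_2(\nu_x,\nu_y)^2\lesssim\varepsilon^2+e_\varepsilon(x,y)+e_\varepsilon(y,x).
\]
For each long pair, take $g(z,z')=\gamma^\varepsilon_{zz'}(\xi,\eta)$, so that $\Gamma^\varepsilon_{xy}(\xi,\eta)=\sum_z\pi_x(z)g_z(y)$. Joint convexity, followed by \eqref{eq:douglas}, \eqref{eq:long} and \eqref{eq:dirichlet}, gives
\[
\sum b\,e_\varepsilon\lesssim\log(1/\varepsilon)\,\mathcal I .
\]
The extension does not depend on $\varepsilon$, so we may choose $\varepsilon$ separately for each pair $(x,y)$. Take $\varepsilon=\exp(-2^j)$, where $j\ge0$ is the least integer for which $\varepsilon\le\|x-y\|$. Then $\lambda_{xy}\ge2^{j-1}$. The left side of \eqref{eq:goal} is therefore $\lesssim\mathcal I+\sum_j4^{-j}2^j\,\mathcal I\lesssim\mathcal I$. \qed

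\subsection{Barycenters and clustering}
The two uses of the decoder proposed in \cite{MDC} now come with almost linear guarantees.

\begin{corollary}
Let $(E,D)$ be as in Theorem~\ref{th:A}, and let $0<\alpha<1$. The following hold with a constant $C$ depending only on $d$ and $\alpha$.
\begin{itemize}
\item[(i)] For a probability vector $(\lambda_s)$, put $\mathrm{Bar}(\lambda,\mu)=D(\sum_s\lambda_sE(\mu_s))$. Then
\[
\W_2\big(\mathrm{Bar}(\lambda,\mu),\mathrm{Bar}(\lambda',\mu')\big)\le C\Big(|\lambda-\lambda'|_1+\sum_s\lambda_s\W_2(\mu_s,\mu'_s)\Big)^\alpha .
\]
\item[(ii)] If $h_1,\dots,h_k\in\Hil$ minimize $\sum_s\lambda_s\min_j\|E(\mu_s)-h_j\|^2$, then
\[
\sum_s\lambda_s\min_j\W_2(\mu_s,D(h_j))^2\le C\Big(\min_{\nu_1,\dots,\nu_k\in\Prob(\Y)}\sum_s\lambda_s\min_j\W_2(\mu_s,\nu_j)^2\Big)^\alpha .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Both $E$ and $D$ have bounded range and are globally $\sqrt\alpha$-H\"older. Combine this with Jensen's inequality. In (ii), compare the centers $h_j$ with the points $E(\nu_j)$.
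\end{proof}

\section{The obstruction for $p>2$}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $p>2$, $d\ge2$ and $1\le q<\infty$. If $F:\Prob([0,1]^d)\to L^q$ satisfies \eqref{eq:biholder}, then $\alpha(\gamma+1/2)\le\beta(\gamma+1/p)$, where $\gamma=r/(d-1)$.
\end{theorem}

We map a flat torus into the Wasserstein space. We then show that every map from this torus into $L^q$ contracts one particular translation.

\subsection{A torus of pumps}
Let $h>0$ be a small power of $1/2$, and put $n=h^{1-d}$ and $m=h^r/n$. Choose $h$-separated points $\xi_1,\dots,\xi_n$ on the face $\{x_1=0\}$ of the cube, and let $\xi_0=0$. Let $\eta_i$ be the translate of $\xi_i$ by $h$ in the first coordinate.

Let $\mu^0$ be the measure of mass $1-2mn$ defined as follows. It has an atom of mass $(1-2mn)/4$ at each of $\xi_0$ and $\eta_0$. It spreads the mass $(1-2mn)/(4n)$ uniformly on each of the segments $[\xi_0,\xi_i]$ and $[\eta_0,\eta_i]$, for $1\le i\le n$. For $u\in\R^n$ with $|\sum u_i|\le1$, and with $\{u_i\}$ denoting the fractional part, put
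\[
\mu_u=\mu^0+m\Big(\sum_iu_i\Big)(\delta_{\eta_0}-\delta_{\xi_0})+m\sum_i\Big(\{u_i\}\delta_{\xi_i}+\delta_{\xi_i+\{u_i\}(\eta_i-\xi_i)}+(1-\{u_i\})\delta_{\eta_i}\Big).
\]
This is a probability measure, and it depends continuously on $u$. Increasing $u_i$ by $1$ pumps the mass $m$ from $\xi_0$ to $\eta_0$.

\begin{lemma}\label{lem:pump}
We have $\W_p(\mu_u,\mu_{u'})\lesssim h^r\big(\frac1n\sum_i|u_i-u_i'|^p\big)^{1/p}$. Moreover, let $\mathbf e=(1,0,\dots,0)$ and $v=\mathbf e-\frac1n(1,\dots,1)$. If $\sum u_i=0$ and $h$ is small enough, then $\W_p(\mu_u,\mu_{u+v})\gtrsim h^rn^{-1/p}$.
\end{lemma}

\begin{proof}
Let $u$ move with velocity $\dot u$. The $i$-th traveling atom has mass $m$ and speed $h|\dot u_i|$. The other changes are produced by a flux $m\dot u_i$ along $[\xi_0,\xi_i]$ and along $[\eta_i,\eta_0]$. These segments carry a mass comparable to $1/n$, so the required speed is $\lesssim mn|\dot u_i|$. The continuity equation thus holds with a velocity field whose norm in $L^p(\mu_u)$ is
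\[
\lesssim\big(h(mn)^{1/p}+mn\big)\Big(\frac1n\sum_i|\dot u_i|^p\Big)^{1/p}.
\]
This norm bounds the metric speed \cite[Theorem 8.3.1]{AGS}, and $h(mn)^{1/p}=mn=h^r$. The first claim follows.

Next, $\mu_{u+\mathbf e}=\mu_u+m(\delta_{\eta_0}-\delta_{\xi_0})$. Both measures are carried by the hyperplanes $\{x_1=0\}$ and $\{x_1=h\}$ and by the same traveling atoms. In this set, the points with $x_1\le h/2$ are at distance at least $h/2$ from the others, and the mass $m$ must pass from the former to the latter. Hence $\W_p(\mu_u,\mu_{u+\mathbf e})\ge\frac12hm^{1/p}=\frac12h^rn^{-1/p}$. By the first claim, $\W_p(\mu_{u+\mathbf e},\mu_{u+v})\lesssim h^r/n$, which is of smaller order.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
If $q<2$, we compose $F$ with the embedding given by (S). This does not change $\alpha/\beta$, so we may assume $q\ge2$. We have $\alpha\le1$, because the Wasserstein space is geodesic and $F$ is not constant.

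The function $f(u)=F(\mu_u)$ is continuous on the torus $\mathbb T$ obtained as the quotient of the hyperplane $\{\sum u_i=0\}$ by its integer points. Let $\tau$ be the translation by $v$; note that $\tau^n=\mathrm{id}$. Let $H_tf(u)=\mathbb Ef(u+\sqrt t\,Z)$, where $Z$ is a standard Gaussian vector of the hyperplane.

The characters of $\mathbb T$ are the functions $e^{2\pi i\,k\cdot u}$ with $k\in\mathbb Z^n$. Let $\bar k$ be the mean of the $k_i$, and let $s$ be its distance to $\mathbb Z$. Then $k\cdot v\equiv-\bar k$ modulo $1$. Since the $k_i$ are integers, $\sum_i(k_i-\bar k)^2\ge ns(1-s)\ge ns/2$. The Fourier multiplier of $(1-\tau^j)H_t$ is therefore bounded by
\[
2\pi js\,e^{-\pi^2tns}\le\frac j{nt}.
\]
This operator has norm at most $2$ on $L^\infty$. By interpolation, its norm on $L^q(\mathbb T)$ is at most $1/10$ for $t=C_qj/n$. By Fubini's theorem the same holds on $L^q(\mathbb T;L^q)$, whose norm we use from now on.

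Lemma~\ref{lem:pump} and \eqref{eq:biholder} give $\|f-H_tf\|\lesssim(h^r\sqrt t)^\alpha$. Put $\omega(j)=\|(1-\tau^j)f\|$. From the identity $2(1-\tau^j)=(1-\tau^{2j})+(1-\tau^j)^2$, we obtain
\[
2\omega(j)\le\omega(2j)+\tfrac1{10}\omega(j)+4\|f-H_tf\|,\qquad\text{so}\qquad1.9\,\omega(j)\le\omega(2j)+C\big(h^r\sqrt{j/n}\big)^\alpha .
\]
Here $n$ is a power of $2$, $\omega(n)=0$, and $2^{\alpha/2}<1.9$. Iterating gives $\omega(1)\lesssim(h^rn^{-1/2})^\alpha$. On the other hand, Lemma~\ref{lem:pump} and \eqref{eq:biholder} give $\omega(1)\gtrsim(h^rn^{-1/p})^\beta$. Since $h^r=n^{-\gamma}$, the theorem follows by letting $h\to0$. \qed

\subsection{Proof of Theorem~\ref{th:B} (Optimal ratio)}
Letting $\W_p\to0$ in \eqref{eq:biholder} shows that $\theta\le1$. The upper bound for $p>2$ is Theorem~\ref{th:lower}.

For the lower bounds, we rescale the cube to diameter $1$ and recall that $\ell_2$ embeds isometrically in $L^q$. Theorem~\ref{th:enc} settles $1<p\le2$. For $p>2$, we use $\W_p^{p/2}\le\W_2\le\W_p$. The encoder for $\W_2$ then satisfies $\W_p^{p/2}\le\|\Delta E\|\le C_\varepsilon\W_p^{1-\varepsilon}$ for every $\varepsilon>0$. For $p=1$, the encoder for an exponent $p_0\in(1,2]$ satisfies $\W_1^{p_0/2}\le\|\Delta E\|\le C_\varepsilon\W_1^{1/2-\varepsilon}$, and we let $p_0\to1$. \qed

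\begin{corollary}\label{cor:normal}
Let $1\le p<\infty$. Consider the exponents $\alpha$ such that, for every $d$, some Hilbert-valued map on $\Prob([0,1]^d)$ satisfies $\W_p\le\|\Delta F\|\le C_d\W_p^\alpha$. Their supremum is $\min(p/2,2/p)$.
\end{corollary}

\begin{proof}
The embeddings just described give the lower bound. For $p>2$, we first raise the Hilbertian distance to the power $2/p$, using (S). For $p\ge2$ the upper bound is Theorem~\ref{th:B}.

For $p<2$, divide the cube into $n=k^d$ equal cells. Near the center of each cell, place an atom of mass $1/n$ with two possible positions at distance $1/(4k)$. Switching $j$ atoms moves the measure by $(4k)^{-1}(j/n)^{1/p}$. For a Hilbert-valued function on $\{0,1\}^n$, the mean squared diagonal is at most $n$ times the mean squared edge \cite{Enf}. Thus $k^{-1}\le C\sqrt n\,(k^{-1}n^{-1/p})^\alpha$. Letting $k\to\infty$ gives $\alpha\le(\frac12+\frac1d)/(\frac1p+\frac1d)$, which tends to $p/2$ as $d\to\infty$.
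\end{proof}

\section{Conclusion}
The exponent $1/3$ is a feature of the Monge embedding and not of the Wasserstein space. For the quadratic cost, measures can be encoded in a Hilbert space, and decoded from all of it, with a subpolynomial loss. For $p>2$, the best dimension-independent ratio $2/p$ is obtained by simply using the quadratic encoder.

Three questions are left open by our arguments. The first is whether a pair $(E,D)$ as in Theorem~\ref{th:A} can be evaluated efficiently. The second is the exact value of $\theta(p,q,d)$ for $p>2$ in a fixed dimension. The third is whether, for $1<p<2$ and the target $L^p$, both exponents in \eqref{eq:biholder} can be taken close to $1$.

\appendix
\section{Proof of Lemma~\ref{lem:frame}}
Fix a smooth function $\varphi$ with compact support in $(-1,1)^d$, whose integer translates sum to $1$. Then $\varphi=1$ near $0$. For $0\le k\le J$ and $z\in[0,1]^d\cap2^{-k}\mathbb Z^d$, put $\varphi_{k,z}=\varphi(2^k(\cdot-z))$. At level $k=-1$, use the single function $\varphi_{-1,0}=1$. Let $T_zf$ be the first-order Taylor polynomial of $f$ at $z$, and let $I_kf=\sum_z\varphi_{k,z}T_zf$. Then $I_Jf$ and $f$ have the same values and gradients on $\mathcal G$. In a neighborhood of the cube,
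\[
I_Jf=T_0f+\sum_{k=0}^J\sum_{z,z'}\varphi_{k,z}\,\varphi_{k-1,z'}\,(T_zf-T_{z'}f).
\]
A term can be nonzero only if $|z-z'|\lesssim2^{-k}$. In that case, $2^{kp}(T_zf-T_{z'}f)$ is an affine function of $2^k(\cdot-z)$. Its coefficients are linear in $f$ and are $\lesssim[f]$.

We take for the functions $e_j$ the $d$ coordinate functions, together with the nonzero products of $2^{-kp}\varphi_{k,z}\varphi_{k-1,z'}$ with $1$ or with a coordinate of $2^k(\cdot-z)$. The expansion above defines $\hat f$. At level $k$ there are $\lesssim2^{kd}$ functions, and their supports have bounded overlap. A combination of them with coefficients in $[-1,1]$ has gradient $\lesssim2^{-k(p-1)}$ and Hessian $\lesssim2^{k(2-p)}$, so its norm $\|\cdot\|$ is $\lesssim1$. Summing over the levels gives $\|f_u\|\lesssim(J+1)|u|_\infty$. \qed

\end{document}
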